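\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\He}{\mathbb H}
\newcommand{\Spin}{\mathsf S}
\newcommand{\dd}{\bm d}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\RR}{\mathcal R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ent}{\operatorname{Ent}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{The log-Sobolev inequality for weakly coupled spin systems\\ with interactions not dominated by the phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unbounded spins in $\R^m$ or in a nilpotent Lie group, with a single-site measure $e^{-\phi}dx/Z$ that satisfies a log-Sobolev inequality and with locally Lipschitz interactions of bounded degree. We prove that the measures with free boundary satisfy a log-Sobolev inequality, uniformly over volumes and sufficiently weak couplings, if and only if they satisfy one with a defect proportional to the volume. The inequality then holds for an infinite-volume Gibbs measure. As a result, the phase need not dominate the interaction. For a phase of order $p\ge2$, under radial confinement conditions, the gradient of the interaction may grow like $\exp(\dd^{2p-2})$, where $\dd$ is the size of the spins, and the exponent $2p-2$ is optimal. On the Heisenberg group this covers weak interactions $(\dd(x)+\dd(y))^r$ of every order $r\ge1$.
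\end{abstract}

\section{Introduction}

A logarithmic Sobolev (log-Sobolev) inequality whose constant does not depend on the volume gives a spin system a spectral gap, Gaussian concentration and exponential decay of entropy. For independent spins it follows from the inequality for one site. This paper asks which interactions preserve it at weak coupling. When the interaction grows faster than the phase, a small coupling constant does not make it a small perturbation, because it still governs the energy of large spins.

For interactions with bounded mixed second derivatives, the weakly coupled regime was treated by Zegarlinski \cite{Z}, Yoshida \cite{Y}, Bodineau and Helffer \cite{BH}, Ledoux \cite{L} and Otto and Reznikoff \cite{OR}; see also Guionnet and Zegarlinski \cite{GZ}. On the Heisenberg group the single-site inequality is due to Hebisch and Zegarlinski \cite{HZ}, and Inglis and Papageorgiou \cite{IP1} extended it to Gibbs measures with quadratic interactions.

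Interactions of higher order were studied by Papageorgiou \cite{P} on $\Z$ and by Inglis and Papageorgiou \cite{IP2} on $\Z^d$. The closest earlier result is that of Konstantopoulos and Papageorgiou \cite{KP}. They assume the log-Sobolev inequality only for the single-site measure without interactions. Along with several geometric conditions, they require a phase $\phi\ge\dd^p$ that dominates the interaction $V$:
\begin{equation}\label{old}
V(x,y)+\|\nabla V(x,y)\|^2\le k\,(1+\dd^s(x)+\dd^s(y)),\qquad s\le p .
\end{equation}
Bou Dagher, Qiu, Zegarlinski and Zhang \cite{BQZZ} later obtained spectral gap inequalities in a wider setting, assuming that $\|\nabla V\|$ obeys a weak U-bound. These proofs differentiate conditional expectations in the boundary spins, and the resulting factor $\nabla V$ has to be absorbed by the Dirichlet form.

Our aim is to replace domination by a condition that is necessary as well as sufficient: a log-Sobolev inequality with a defect $K|\Lambda|$, where $|\Lambda|$ is the number of sites and $K$ may be arbitrarily large (Theorem \ref{main}). The usual way to remove a defect, due to Rothaus \cite{Ro}, gives a uniform constant when the defect is bounded and a uniform spectral gap is already known; see Wang \cite{W} and Guillin, Liu, Nectoux and Wu \cite{GLNW} for recent uses in mean-field systems. We assume neither.

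A defect proportional to the volume can be obtained without any information on correlations. Under radial conditions we verify it when the left side of \eqref{old} is replaced by $\log(1+\|\nabla V\|)$ and $s\le p$ is replaced by $s\le2p-2$ (Theorem \ref{radial}). For every larger $s$ there is a counterexample (Theorem \ref{sharp}). The Heisenberg group serves as the main illustration (Theorem \ref{heis}).

\subsection{General framework}

The spin space $\Spin$ is a connected, simply connected nilpotent Lie group, with Haar measure $dx$ and a H\"ormander system $X^1,\dots,X^m$ of left-invariant vector fields. This includes $\R^m$. We put $\nabla=(X^1,\dots,X^m)$ and $\Delta=\sum_l(X^l)^2$. The word Lipschitz refers to the Carnot--Carath\'eodory metric, and bounds on gradients hold almost everywhere.

We fix a $1$-Lipschitz function $\dd:\Spin\to[0,\infty)$ with $\int e^{-\dd}dx<\infty$, for instance the distance from the identity. Its sublevel sets are compact, since all unit balls have the same volume. The phase $\phi$ is a continuous function with $\int e^{-\phi}dx<\infty$, and
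\[
\mu(dx)=\frac{e^{-\phi(x)}dx}{\int e^{-\phi}dx}.
\]

Let $\mathbb L$ be a countable set of sites and $\mathcal B$ a family of nonempty subsets of $\mathbb L$, called bonds. Bounded degree means that, for some $\kappa\ge2$, each bond has at most $\kappa$ sites and each site lies in at most $\kappa$ bonds. The nearest neighbour pairs of $\Z^d$ are an example, and many-body interactions are allowed. A bond $b$ carries a coupling $J_b\ge0$ and a locally Lipschitz potential $V_b:\Spin^b\to\R$. We write $J=\sup_bJ_b$ and assume throughout that
\begin{equation}\label{local}
\sup_b\ \sup_{\mathsf K^b}\ \big(|V_b|+\|\nabla V_b\|\big)<\infty\qquad\text{for every compact }\mathsf K\subset\Spin .
\end{equation}
This is automatic if there are only finitely many different potentials.

For finite $\Lambda\subset\mathbb L$, the measure with free boundary is
\[
\nu_\Lambda=Z_\Lambda^{-1}e^{-W_\Lambda}\mu^\Lambda,\qquad W_\Lambda=\sum_{b\subset\Lambda}J_bV_b .
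\]
The local specification $\E^{\Lambda,\omega}$ is defined in the same way, with the sum running over all bonds that meet $\Lambda$ and with the spins outside $\Lambda$ fixed at $\omega$. It is taken to be zero if its normalization is infinite. A probability measure $\nu$ on $\Spin^{\mathbb L}$ is a Gibbs measure if $\nu\E^{\Lambda,\bullet}=\nu$ for all finite $\Lambda$. For a finite set $A$ of sites let
\[
\Theta_A=\sum_{i\in A}\dd(x_i),\qquad \Theta^{(s)}_A=\sum_{i\in A}\dd^s(x_i),\qquad \Phi_A=\sum_{i\in A}\phi(x_i).
\]
We call $\nu$ \emph{$M$-regular} if $\nu(e^{\Theta_A})\le e^{M|A|}$ for all finite $A$.

Test functions are bounded Lipschitz functions of finitely many spins. The gradient in $x_i$ is $\nabla_i$, and $\|\nabla_Af\|^2=\sum_{i\in A}\|\nabla_if\|^2$. Without a subscript, the sum is over all sites. For a finite measure $\lambda$ of mass $|\lambda|$ we write
\[
\ent_\lambda(g)=\lambda\Big(g\log\frac{|\lambda|\,g}{\lambda g}\Big).
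\]
A probability measure $P$ satisfies the log-Sobolev inequality with constant $c$ if $\ent_P(f^2)\le c\,P\|\nabla f\|^2$ for all test functions.

We use the following standard facts \cite[Chapter 5]{BGL}. Entropy is subadditive over product measures, so the log-Sobolev inequality passes to products. It implies the spectral gap inequality with constant $c/2$, and Herbst's bound $Pe^{U-PU}\le e^{c\ell^2/4}$ when $\|\nabla U\|\le\ell$. For any probability measure $P$, any $g\ge0$ and any constant $t$,
\begin{align}
P(Ug)&\le\ent_P(g)+P(g)\log Pe^U,\label{entineq}\\
\ent_P\big((u+t)^2\big)&\le\ent_P(u^2)+2Pu^2 .\label{rothaus}
\end{align}
The last is Rothaus' lemma \cite[Lemma 5.1.4]{BGL}, in which $u$ need not be centred.

\subsection{The Heisenberg group}

The group $\He_1$ is $\R^3$ with the product $x\cdot y=(x_1+y_1,\,x_2+y_2,\,x_3+y_3+\frac12(x_1y_2-x_2y_1))$. Its H\"ormander system is $X^1=\partial_1-\frac12x_2\partial_3$, $X^2=\partial_2+\frac12x_1\partial_3$. We need two known properties of the Carnot--Carath\'eodory distance $\dd$ from the identity; see \cite{HZ,IP1}.

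\begin{prop}\label{eik}
On $\He_1$ we have $\|\nabla\dd\|=1$ almost everywhere, and there is a constant $\theta_0$ such that $\Delta\dd\le\theta_0/\dd$ as distributions away from the identity.
\end{prop}

\section{Assumptions and main results}

\textbf{The main assumption}

\begin{itemize}
\item[(D)] There are positive constants $J_0,c_0,K$ such that, for all couplings with $J\le J_0$ and all finite $\Lambda$, we have $Z_\Lambda<\infty$ and
\begin{equation}\label{D}
\ent_{\nu_\Lambda}(f^2)\le c_0\,\nu_\Lambda\|\nabla f\|^2+K|\Lambda|\,\nu_\Lambda f^2 .
\end{equation}
\end{itemize}
The couplings may vary from bond to bond, and some may vanish.

\begin{thm}\label{main}
Suppose that $\mu$ satisfies a log-Sobolev inequality. Then {\rm(D)} holds if and only if there are $J_1>0$ and $\mathfrak C<\infty$ such that, for all couplings with $J\le J_1$ and all finite $\Lambda$, we have $Z_\Lambda<\infty$ and
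\begin{equation}\label{LS}
\ent_{\nu_\Lambda}(f^2)\le\mathfrak C\,\nu_\Lambda\|\nabla f\|^2 .
\end{equation}
In that case, for each sufficiently large $M$, the constants $J_1$ and $\mathfrak C$ can be chosen so that for $J\le J_1$ there is exactly one $M$-regular Gibbs measure $\nu$, and
\[
\nu\Big(f^2\log\frac{f^2}{\nu f^2}\Big)\le\mathfrak C\,\nu\|\nabla f\|^2 .
\]
If, in addition, each $V_b$ is a function of $(\dd(x_i))_{i\in b}$ that is nondecreasing in each variable, then $\nu$ is the only Gibbs measure.
\end{thm}

The theorem makes no assertion of uniformity over boundary conditions. Whenever the Gibbs measure is unique, as is assumed in \cite{KP}, it is the measure $\nu$ above.

\medskip\noindent
\textbf{Assumptions on the phase and the interaction potential}

\medskip
We next give explicit conditions for (D). Let $\RR u=\dd\,\langle\nabla\dd,\nabla u\rangle$, and let $\RR_i$ be this operator in the variable $x_i$. On $\R^m$ with $\dd(x)=|x|$ it is $x\cdot\nabla$. Suppose that $\phi$ is locally Lipschitz, and let $\theta,k_0,k>0$ and $2\le p\le s$. For the distance we assume
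\begin{equation}\label{A1}
\tfrac12\Delta(\dd^2)\le\theta\quad\text{as distributions}.
\end{equation}
The phase is confining of order at least $p$:
\begin{equation}\label{A2}
\phi\ge k_0\dd^p,\qquad\RR\phi\ge k_0\phi-k .
\end{equation}
The interaction is confining up to terms of the size of the phase:
\begin{equation}\label{A3}
V_b\ge-k(1+\Phi_b),\qquad\sum_{i\in b}\RR_iV_b\ge k_0V_b-k(1+\Phi_b).
\end{equation}
The only upper bounds are
\begin{equation}\label{A4}
\log(1+\|\nabla\phi\|)\le k(1+\dd^s),\qquad\log(1+\|\nabla V_b\|)\le k\big(1+\Theta_b^{(s)}\big).
\end{equation}
When $s>p$, and only then, we also require
\begin{equation}\label{A5}
\sum_{i\in b}\dd^{s-p}(x_i)\,\RR_iV_b\ge-k\big(1+\Theta_b^{(s)}\big).
\end{equation}

\begin{thm}\label{radial}
Assume \eqref{A1}--\eqref{A5} with $2\le p\le s\le2p-2$. Then $\mu$ satisfies a log-Sobolev inequality and {\rm(D)} holds. Hence the conclusions of Theorem \ref{main} hold.
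\end{thm}

After a rescaling of $\dd$, the geometric hypotheses (2.1)--(2.6) of \cite{KP} imply \eqref{A1}--\eqref{A3} and \eqref{A5}. Indeed they give $V_b\ge0$ and bound each $\RR_iV_b$ below by a positive multiple of $V_b$. Condition \eqref{A4} then replaces their remaining hypotheses, including \eqref{old}. Its exponent cannot be raised.

\begin{thm}\label{sharp}
Let $\Spin=\R$, $\dd(x)=|x|$ and $\phi(x)=|x|^p$, with $p\ge2$, and let $s>2p-2$. There is a smooth symmetric nearest neighbour potential $V\ge0$ on $\Z^d$ that satisfies \eqref{A1}--\eqref{A5} and has the following property. For every constant coupling $J>0$, Gibbs measures exist and none satisfies a log-Sobolev inequality.
\end{thm}

Theorem \ref{main} also applies in the following situations.

\begin{cor}\label{cor}
In each case below, $\mu$ satisfies a log-Sobolev inequality and {\rm(D)} holds.
\begin{itemize}
\item[(a)] $\Spin=\R^m$, and $\phi$ is a polynomial of degree $p\ge2$ whose leading homogeneous part is positive away from $0$. There are finitely many different potentials. Each is the sum of a polynomial of degree at most $p$ and nonnegative homogeneous polynomials of arbitrary degrees.
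\item[(b)] $\Spin=\R^m$ and $\phi=\phi_0+\phi_1$, where $\phi_0\in C^2$, $\operatorname{Hess}\phi_0\ge k_0>0$ and $\phi_1$ is Lipschitz. The potentials are $C^2$ with $\operatorname{Hess}V_b\ge-k$.
\item[(c)] $\mu$ satisfies a log-Sobolev inequality and $\sup_b\mu^b\big(e^{\alpha(|V_b|+\|\nabla V_b\|^2)}\big)<\infty$ for some $\alpha>0$.
\end{itemize}
\end{cor}

Case (a) includes a Gaussian phase with $V=x^2y^2$, and a quartic double well with $V=(x-y)^{2r}$ for any integer $r\ge1$. Case (b) places no limit on the growth of the interaction. Case (c) recovers \cite[Theorem 2.1]{KP}, whose proof also requires weak coupling, because \eqref{old} and $\phi\ge\dd^p$ give the exponential moment.

\subsection{The case of the Heisenberg group}

On $\He_1^{\Z^d}$ consider the phase and nearest neighbour interaction
\begin{equation}\label{model}
\phi(x)=\dd^p(x)+\beta\,\dd^{p-1}(x)\cos\dd(x),\qquad V(x,y)=v\big(\dd(x)+\dd(y)\big),
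\end{equation}
where $\dd$ is the Carnot--Carath\'eodory distance from the identity.

\begin{thm}\label{heis}
Let $p\ge2$ and $|\beta|<p$. Let $v(t)=t^r$ with any $r\ge1$, or $v(t)=\exp(t^r)$ with $1\le r\le2p-2$. For all sufficiently small $J$, the model \eqref{model} has exactly one Gibbs measure, and this measure satisfies a log-Sobolev inequality with a constant independent of the couplings.
\end{thm}

The corresponding result \cite[Theorem 2.5]{KP} treats $v(t)=t^r$ with $r\le(p+2)/2$.

The paper is arranged as follows. Section \ref{sec:coercive} derives a finite-volume coercive inequality from (D). Section \ref{sec:cluster} writes $\nu_\Lambda$ as a mixture of product measures over random clusters. The central step is in Section \ref{sec:resample}, where the cost of resampling a cluster is bounded by the Dirichlet form. There the defect $K|A|$ of a cluster with site set $A$ is offset by its probability, which is exponentially small in $|A|$ at as high a rate as we wish. Section \ref{sec:ls} bounds the entropy within and between cluster configurations, and Section \ref{sec:gibbs} completes the proof of Theorem \ref{main}. The other results are proved in Sections \ref{sec:defect} and \ref{sec:ex}.

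\section{A coercive inequality in finite volume}\label{sec:coercive}

In Sections \ref{sec:coercive}--\ref{sec:gibbs} we assume (D), and $c$ denotes the log-Sobolev constant of $\mu$. The letter $C$ stands for constants that do not depend on the volume or the test function. We first show that (D) contains the stability bounds that we need.

\begin{lem}\label{stab}
There is $M_0\ge0$ such that, for $J\le J_0/2$ and all finite $\Lambda$,
\[
\mu^\Lambda\big(e^{2\Theta_\Lambda-W_\Lambda}\big)\le e^{M_0|\Lambda|},\qquad\nu_\Lambda\big(e^{\Theta_\Lambda}\big)\le e^{M_0|\Lambda|}.
\]
\end{lem}

\begin{proof}
Let $n=|\Lambda|$ and, at first, $J\le J_0$. Fix a compactly supported Lipschitz function $\chi$ with $\mu\chi^2=1$, and put $\chi_\Lambda=\prod_{i\in\Lambda}\chi(x_i)$. By \eqref{local}, $|W_\Lambda|+\|\nabla W_\Lambda\|^2\le Cn$ on the support of $\chi_\Lambda$, uniformly in the couplings. In particular $Z_\Lambda\ge e^{-Cn}$. The function $f=Z_\Lambda^{1/2}e^{W_\Lambda/2}\chi_\Lambda$ satisfies $\nu_\Lambda f^2=1$, $\nu_\Lambda\|\nabla f\|^2\le Cn$ and
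\[
\ent_{\nu_\Lambda}(f^2)=\log Z_\Lambda+\mu^\Lambda(\chi_\Lambda^2W_\Lambda)+n\ent_\mu(\chi^2)\ge\log Z_\Lambda-Cn .
\]
Thus \eqref{D} gives $Z_\Lambda\le e^{Cn}$.

If $J\le J_0/2$, this bound applies to the doubled couplings. Since $\mu e^{4\dd}<\infty$ by Herbst's bound,
\[
\mu^\Lambda\big(e^{2\Theta_\Lambda-W_\Lambda}\big)\le(\mu e^{4\dd})^{n/2}\,\mu^\Lambda(e^{-2W_\Lambda})^{1/2}\le e^{Cn}.
\]
The second assertion follows from the lower bound on $Z_\Lambda$.
\end{proof}

Fix any $M\ge M_0+2$ and put $N=2(K+M)$.

\begin{lem}\label{coercive}
For $J\le J_0/2$, all finite $\Lambda$ and all test functions $h$,
\[
|\Lambda|\,\nu_\Lambda h^2\le c_0\,\nu_\Lambda\|\nabla h\|^2+2|\Lambda|\,\nu_\Lambda\big(h^2\1_{\{\Theta_\Lambda\le N|\Lambda|\}}\big).
\]
\end{lem}

\begin{proof}
By \eqref{entineq}, \eqref{D} and Lemma \ref{stab},
\[
\nu_\Lambda(\Theta_\Lambda h^2)\le c_0\,\nu_\Lambda\|\nabla h\|^2+\tfrac N2|\Lambda|\,\nu_\Lambda h^2 .
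\]
Combine this with $N|\Lambda|\le\Theta_\Lambda+N|\Lambda|\1_{\{\Theta_\Lambda\le N|\Lambda|\}}$ and divide by $N/2\ge1$.
\end{proof}

\section{A cluster representation}\label{sec:cluster}

We split each factor $e^{-J_bV_b}$ into a product of one-site functions and a positive remainder. This is a construction of the Edwards--Sokal type \cite{ES}, and it leads to a polymer gas in the sense of Gruber and Kunz \cite{GK}. The one-site functions vary slowly, so that the weights can be differentiated at small cost.

A \emph{cluster} is a pair $\gamma=(A,F)$ of one of two kinds. A trivial cluster is $(\{i\},\varnothing)$. In a nontrivial cluster, $F$ is a finite nonempty set of bonds, connected under the relation of intersection, and $A$ is its union. The letters $A,F$ will always denote the components of $\gamma$, and $\gamma\ni j$ means $j\in A$. We have $|F|\le\kappa|A|$, and $|A|\le\kappa|F|$ if $\gamma$ is nontrivial. Each bond meets fewer than $\kappa^2$ others. Walking around a spanning tree therefore shows that at most $\kappa^{4l}$ clusters with $l$ bonds contain a given site.

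We choose three parameters, in order. First set
\[
c_1=\max(c_0,2c),\qquad D_1=8\kappa+6^{\kappa+1}\kappa^2,\qquad D_2=50\kappa^2+2\kappa D_1,
\]
and take $\delta\in(0,1/\kappa]$ with
\begin{equation}\label{delta}
c_1D_2\delta^2\le\tfrac14 .
\end{equation}
Next take $\epsilon>0$ so small that $2\kappa\epsilon\,\mu(e^{\dd})\le\frac1{100}$ and, for all $j$,
\begin{equation}\label{eps}
\sum_{\gamma\ni j,\ F\ne\varnothing}8^{|A|}\zeta_\gamma\le\frac1{16},\qquad\text{where }\ \zeta_\gamma=(3\kappa\epsilon)^{|F|}(2e^N)^{|A|}.
\end{equation}
The count of clusters makes this possible. The set $\Spin_0=\{\epsilon e^{\delta\dd}\le1\}$ is compact. By \eqref{local} we can finally take $J_1\in(0,J_0/2]$ such that, for $J\le J_1$ and all $b$,
\begin{equation}\label{J1}
|e^{J_bV_b}-1|\le\epsilon/2,\qquad\|\nabla e^{J_bV_b}\|\le\delta\epsilon\qquad\text{on }\Spin_0^b .
\end{equation}
We assume $J\le J_1$ until the end of Section \ref{sec:gibbs}.

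Define functions on $\Spin$ by
\[
\eta=\min(1,\epsilon e^{\delta\dd}),\qquad\tilde\eta=\eta\1_{\Spin_0},\qquad a=(1-\eta)^2,
\]
and functions on $\Spin^b$ by
\[
\eta_b=\max_{i\in b}\eta(x_i),\qquad a_b=\prod_{i\in b}a(x_i),\qquad o_b=e^{-J_bV_b}-a_b,\qquad q_b=o_be^{J_bV_b}.
\]
Note that $\eta\ge\epsilon$ and that $a$ vanishes outside $\Spin_0$.

\begin{lem}\label{weights}
The following bounds hold.
\begin{itemize}
\item[(i)] $\eta_b/2\le q_b\le\min(1,3\kappa\eta_b)$ everywhere, and $o_b\ge\eta_b/4$ on $\Spin_0^b$.
\item[(ii)] $\|\nabla_i\sqrt{q_b}\|\le5\delta\sqrt{q_b}$ for $i\in b$.
\item[(iii)] $\|\nabla\sqrt a\|^2\le\delta^2\tilde\eta$ and $a\log(1/a)\le2\tilde\eta$.
\end{itemize}
\end{lem}

\begin{proof}
From $\eta\le1-a\le2\eta$ we get $\eta_b\le1-a_b\le2\kappa\eta_b$. Since $q_b=1-a_be^{J_bV_b}$, \eqref{J1} gives $|q_b-(1-a_b)|\le\epsilon/2\le\eta_b/2$. It also gives $o_b\ge q_b/2$ on $\Spin_0^b$. This proves (i).

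We have $\|\nabla\eta\|\le\delta\tilde\eta$, so $\|\nabla_iq_b\|\le4\delta\eta_b+\delta\epsilon\le10\delta q_b$, which is (ii). The bound on $\nabla\eta$ also gives the first part of (iii). The second part follows from $a\log(1/a)\le(1-a)\1_{\{a>0\}}$.
\end{proof}

Since $\delta\kappa\le1$, part (i) gives, for every cluster,
\begin{equation}\label{prodq}
(\epsilon/2)^{|F|}\le q_F:=\prod_{b\in F}q_b\le(3\kappa\epsilon)^{|F|}e^{\Theta_A}.
\end{equation}

Fix a finite $\Lambda$ and let $E=\{b\in\mathcal B:b\subset\Lambda\}$. Until Section \ref{sec:gibbs}, all clusters lie in $\Lambda$. Sample $x$ from $\nu_\Lambda$ and then open each $b\in E$ independently with probability $q_b(x)$. The joint law of $x$ and the set $\sigma$ of open bonds is
\begin{equation}\label{joint}
\PP(dx,\sigma)=Z_\Lambda^{-1}\prod_{b\in\sigma}o_b\prod_{b\in E\setminus\sigma}a_b\ \mu^\Lambda(dx).
\end{equation}
We denote its expectation by $\EE$. The open bonds partition $\Lambda$ into a family $\mathcal C=\mathcal C(\sigma)$ of clusters. For a cluster $\gamma$ put
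\begin{gather*}
\partial\gamma=\{(b,i):b\in E\setminus F,\ i\in b\cap A\},\qquad\alpha_\gamma=\prod_{(b,i)\in\partial\gamma}a(x_i),\qquad w_\gamma=\alpha_\gamma q_F,\\
m_\gamma=\exp\Big(-\sum_{b\in F}J_bV_b\Big)\mu^A,\qquad\lambda_\gamma=w_\gamma m_\gamma .
\end{gather*}
Then \eqref{joint} becomes
\begin{equation}\label{product}
\PP(\cdot,\sigma)=Z_\Lambda^{-1}\bigotimes_{\gamma\in\mathcal C(\sigma)}\lambda_\gamma .
\end{equation}
The normalization of $m_\gamma$ is the measure $\nu_A$ for the couplings $J_b\1_{\{b\in F\}}$. Hence \eqref{D} and Lemmas \ref{stab} and \ref{coercive} apply to $m_\gamma$.

Write $\lambda_i$ for the measure of the trivial cluster at $i$. By the choice of $\epsilon$,
\begin{equation}\label{trivial}
|\lambda_i|\ge\mu(a^\kappa)\ge1-2\kappa\,\mu\eta\ge\tfrac{99}{100}.
\end{equation}
Define
\[
\bar\mu_A=\bigotimes_{i\in A}\frac{\lambda_i}{|\lambda_i|},\qquad z_\gamma=\frac{|\lambda_\gamma|}{\prod_{i\in A}|\lambda_i|},\qquad\hat\lambda_\gamma=2^{|A|}q_F\,m_\gamma .
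\]
The measure $\hat\lambda_\gamma$ does not depend on $\Lambda$. With $L=\kappa\log(4/\epsilon)$, every nontrivial cluster satisfies
\begin{equation}\label{activity}
e^{-L|A|}\le z_\gamma\le|\hat\lambda_\gamma|\le\hat\lambda_\gamma(e^{\Theta_A})\le\zeta_\gamma .
\end{equation}
The first inequality holds because $o_b\ge(\epsilon/4)a_b$ by Lemma \ref{weights}(i). The last follows from \eqref{prodq} and Lemma \ref{stab}. Including the trivial cluster, for which $\hat\lambda_\gamma=2\mu$, we get
\begin{equation}\label{three}
\sum_{\gamma\ni j}|\hat\lambda_\gamma|\le3 .
\end{equation}

We also need a notation for the outside of a set $A\subset\Lambda$. For a set $\sigma'$ of bonds contained in $\Lambda\setminus A$, let
\[
\pi_A(dx_{\Lambda\setminus A},\sigma')=Z_\Lambda^{-1}\bigotimes_{\gamma'}\lambda_{\gamma'},
\]
where $\gamma'$ runs over the clusters into which $\sigma'$ partitions $\Lambda\setminus A$. We regard $\pi_A$ as a measure on pairs $(x_{\Lambda\setminus A},\sigma')$. By \eqref{product},
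\begin{equation}\label{outside}
\PP=\lambda_\gamma\otimes\pi_A\ \text{ on }\{\gamma\in\mathcal C\},\qquad
\PP=\Big(\prod_{i\in A}|\lambda_i|\Big)\,\bar\mu_A\otimes\pi_A\ \text{ on }\{\text{no open bond meets }A\}.
\end{equation}

\section{Resampling inequalities}\label{sec:resample}

The estimates of this section take the place of the sweeping out inequalities of \cite{GZ,KP}. Fix a test function $f\ge0$ on $\Spin^\Lambda$ and write $\mathcal E=\nu_\Lambda\|\nabla f\|^2$. For $A\subset\Lambda$ put
\[
Q_Af=(\bar\mu_Af^2)^{1/2},\qquad u_A=f-Q_Af,
\]
so that $u_\varnothing=0$. If $A$ and $B$ are disjoint, then $Q_{A\cup B}=Q_AQ_B$. The triangle inequality in $L^2(\bar\mu_A)$ gives $|Q_Af-Q_{A\cup B}f|\le(\bar\mu_Au_B^2)^{1/2}$, and so
\begin{equation}\label{split}
u_{A\cup B}^2\le2u_A^2+2\bar\mu_A(u_B^2),\qquad u_A^2\le2u_{A\cup B}^2+2\bar\mu_A(u_B^2).
\end{equation}
Let $[B]$ be the union of the site sets of the clusters in $\mathcal C$ that meet $B$. Define
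\[
t(B)=\EE\,u_{[B]}^2,\qquad t_j=t(\{j\}),\qquad T=\sum_{j\in\Lambda}t_j=\sum_\gamma|A|\,(\lambda_\gamma\otimes\pi_A)(u_A^2).
\]
These quantities are finite because $f$ is bounded. Our goal is $T\le C\mathcal E$. By \eqref{trivial} and the second part of \eqref{outside},
\begin{equation}\label{erase}
(\bar\mu_A\otimes\pi_A)\big(u_{[B]}^2\big)\le2^{|A|}\,t(B)\qquad\text{if }A\cap B=\varnothing .
\end{equation}

\begin{lem}\label{many}
For every $B\subset\Lambda$ we have $t(B)\le6^{|B|}\sum_{j\in B}t_j$.
\end{lem}

\begin{proof}
We use induction on $|B|$, starting from $t(\varnothing)=0$. Pick $j\in B$. If the cluster of $j$ is $\gamma$, then $[B]$ is the disjoint union of $A$ and $[B\setminus A]$. Apply the first inequality in \eqref{split}. Its last term does not depend on $x_A$, so \eqref{outside} and \eqref{erase} give
\[
t(B)\le2t_j+2\sum_{\gamma\ni j}|\lambda_\gamma|\,(\bar\mu_A\otimes\pi_A)\big(u^2_{[B\setminus A]}\big)\le2t_j+2\sum_{\gamma\ni j}|\hat\lambda_\gamma|\,t(B\setminus A).
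\]
By \eqref{three} and the induction hypothesis, the last term is at most $6\cdot6^{|B|-1}\sum_{l\in B\setminus\{j\}}t_l$.
\end{proof}

Differentiating $\alpha_\gamma$ will produce boundary terms. For $(b,i)\in\partial\gamma$, let $w_\gamma^{b,i}$ be obtained from $w_\gamma$ by replacing the single factor $a(x_i)$ indexed by $(b,i)$ with $\tilde\eta(x_i)$. Put
\[
w'_\gamma=\sum_{(b,i)\in\partial\gamma}w_\gamma^{b,i},\qquad T'=\sum_\gamma(w_\gamma'm_\gamma\otimes\pi_A)(u_A^2).
\]
These terms are controlled by opening the bond $b$.

\begin{lem}\label{boundary}
We have $T'\le D_1T$.
\end{lem}

\begin{proof}
Fix $b\in E$ and $i\in b$. By the second inequality in \eqref{split}, the contribution of $(b,i)$ to $T'$ is at most $2\mathrm I+2\mathrm{II}$, where
\[
\mathrm I=\sum_{\gamma:\,(b,i)\in\partial\gamma}(w^{b,i}_\gamma m_\gamma\otimes\pi_A)\big(u^2_{A\cup[b\setminus A]}\big),\qquad
\mathrm{II}=\sum_{\gamma:\,(b,i)\in\partial\gamma}m_\gamma(w_\gamma^{b,i})\,(\bar\mu_A\otimes\pi_A)\big(u^2_{[b\setminus A]}\big).
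\]

In $\mathrm I$, summing over $\gamma$ and the bonds outside $A$ amounts to summing over all $\sigma\not\ni b$, with $\gamma$ the cluster of $i$. The measure attached to $\sigma$ is \eqref{joint}, with $a_b$ replaced by
\[
\tilde\eta(x_i)\prod_{l\in b\setminus\{i\}}a(x_l)\le\eta_b\1_{\Spin_0^b}\le4o_b .
\]
It is therefore at most $4\PP(\cdot,\sigma\cup\{b\})$. Moreover $A\cup[b\setminus A]$ is the site set of the cluster of $i$ in $\sigma\cup\{b\}$. Hence $\mathrm I\le4t_i$.

In $\mathrm{II}$ we use $w_\gamma^{b,i}\le q_F$. Then \eqref{erase}, \eqref{three} and Lemma \ref{many} give
\[
\mathrm{II}\le\sum_{\gamma\ni i}|\hat\lambda_\gamma|\,t(b\setminus A)\le3\cdot6^\kappa\sum_{l\in b}t_l .
\]
Summing over $(b,i)$ yields $T'\le8\kappa T+6^{\kappa+1}\kappa^2T$.
\end{proof}

We now absorb the weights into the test function. Set
\[
h_\gamma=u_A\sqrt{w_\gamma},\qquad\mathcal D=\sum_\gamma(m_\gamma\otimes\pi_A)\|\nabla_Ah_\gamma\|^2 .
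\]
For fixed $x_{\Lambda\setminus A}$, the function $h_\gamma$ is bounded and Lipschitz in $x_A$.

\begin{lem}\label{gradient}
We have $\mathcal D\le2\mathcal E+D_2\delta^2T$.
\end{lem}

\begin{proof}
Let $i\in A$. At most $\kappa$ factors of $w_\gamma$ depend on $x_i$, one for each bond containing $i$. By Lemma \ref{weights}(ii), (iii) and the Cauchy--Schwarz inequality,
\[
\|\nabla_i\sqrt{w_\gamma}\|^2\le25\kappa^2\delta^2w_\gamma+\kappa\delta^2\sum_{b:\,(b,i)\in\partial\gamma}w_\gamma^{b,i}.
\]
Since $Q_Af$ does not depend on $x_A$, we have $\nabla_iu_A=\nabla_if$. Therefore
\[
\|\nabla_Ah_\gamma\|^2\le2w_\gamma\|\nabla_Af\|^2+\delta^2u_A^2\big(50\kappa^2|A|w_\gamma+2\kappa w'_\gamma\big).
\]
Integrate and sum over $\gamma$. The first term gives $2\mathcal E$, because the clusters partition $\Lambda$. Lemma \ref{boundary} bounds the rest.
\end{proof}

\begin{prop}\label{hardy}
We have $T\le3c_1\mathcal E$ and $\mathcal D\le3\mathcal E$.
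\end{prop}

\begin{proof}
Recall that $T=\sum_\gamma|A|(m_\gamma\otimes\pi_A)(h_\gamma^2)$.

First let $\gamma$ be trivial, so that $m_\gamma=\mu$. Fix the other spins and drop the subscripts. Since $0\le\bar\mu f\le Qf$,
\[
\bar\mu u^2=2Qf\,(Qf-\bar\mu f)\ge2(\bar\mu u)^2 .
\]
Hence $(\mu(uw))^2\le\frac12\mu h^2$. Also $\mu(1-\sqrt w)^2\le\mu(1-w)\le\frac1{100}$ by \eqref{trivial}. Writing $h=uw+h(1-\sqrt w)$, we obtain
\[
(\mu h)^2\le\big(\tfrac1{\sqrt2}+\tfrac1{10}\big)^2\mu h^2\le\tfrac34\mu h^2 .
\]
The spectral gap inequality for $\mu$ now gives
\begin{equation}\label{single}
\mu h^2\le4\,\mu(h-\mu h)^2\le2c\,\mu\|\nabla h\|^2 .
\end{equation}

Next let $\gamma$ be nontrivial. On $\{\Theta_A\le N|A|\}$, \eqref{prodq} and $2|A|\le2^{|A|}$ give $2|A|w_\gamma\le\zeta_\gamma\alpha_\gamma$. By Lemma \ref{coercive},
\begin{equation}\label{nontriv}
|A|\,m_\gamma(h_\gamma^2)\le c_0\,m_\gamma\|\nabla_Ah_\gamma\|^2+\zeta_\gamma\,m_\gamma(\alpha_\gamma u_A^2).
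\end{equation}
Expand $e^{-J_bV_b}=o_b+a_b$ for $b\in F$. This shows that, on functions of $x$, the measure $\alpha_\gamma m_\gamma\otimes\pi_A$ is $\PP$ restricted to the event that every open bond meeting $A$ belongs to $F$. On this event $[A]=A$. Therefore
\[
(\alpha_\gamma m_\gamma\otimes\pi_A)(u_A^2)\le t(A)\le6^{|A|}\sum_{j\in A}t_j .
\]

Integrate \eqref{single} and \eqref{nontriv} against $\pi_A$ and sum over $\gamma$. By \eqref{eps}, Lemma \ref{gradient} and \eqref{delta},
\[
T\le c_1\mathcal D+\tfrac1{16}T\le2c_1\mathcal E+\tfrac5{16}T .
\]
So $T\le3c_1\mathcal E$, and Lemma \ref{gradient} then gives $\mathcal D\le3\mathcal E$.
\end{proof}

\section{Log-Sobolev inequalities for the clusters}\label{sec:ls}

We begin with the entropy of the spins when the bonds are given.

\begin{prop}\label{inside}
We have $\EE\big[\ent_{\PP(\cdot|\sigma)}(f^2)\big]\le c_0\mathcal D+(K+L+2+2D_1)T$.
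\end{prop}

\begin{proof}
By \eqref{product} and subadditivity of entropy, the left side is at most $\sum_\gamma\pi_A(\ent_{\lambda_\gamma}(f^2))$. As $f-u_A$ does not depend on $x_A$, \eqref{rothaus} gives
\[
\ent_{\lambda_\gamma}(f^2)\le\ent_{\lambda_\gamma}(u_A^2)+2\lambda_\gamma(u_A^2).
\]
From the definition of entropy,
\[
\ent_{\lambda_\gamma}(u_A^2)=\ent_{m_\gamma}(h_\gamma^2)+m_\gamma\Big(u_A^2w_\gamma\log\frac1{w_\gamma}\Big)+\lambda_\gamma(u_A^2)\log\frac{|\lambda_\gamma|}{|m_\gamma|}.
\]
By \eqref{D}, the first term is at most $c_0m_\gamma\|\nabla_Ah_\gamma\|^2+K|A|\lambda_\gamma(u_A^2)$. For the second, \eqref{prodq} and Lemma \ref{weights}(iii) give $w_\gamma\log(1/w_\gamma)\le L|A|w_\gamma+2w'_\gamma$. The third is nonpositive, since $w_\gamma\le1$. It remains to integrate, sum over $\gamma$ and use Lemma \ref{boundary}.
\end{proof}

Let $\Gamma$ be the family of nontrivial clusters of $\sigma$. It determines $\sigma$. By \eqref{product}, its law $P$ gives each family of nontrivial clusters with disjoint site sets a probability proportional to $\prod_{\gamma\in\Gamma}z_\gamma$. For $\gamma\in\Gamma$ let
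\[
D_\gamma g(\Gamma)=g(\Gamma)-g(\Gamma\setminus\{\gamma\}).
\]
Birth and death dynamics for gases of this kind were studied by Fern\'andez, Ferrari and Garcia \cite{FFG}, and related modified log-Sobolev inequalities by Dai Pra and Posta \cite{DP}. We need the following form, which we prove with a martingale decomposition in the manner of Lu and Yau \cite{LY}.

\begin{prop}\label{gas}
For every function $g\ge0$ of $\Gamma$,
\[
\ent_P(g^2)\le4(L+3)\,P\Big(\sum_{\gamma\in\Gamma}|A|\,(D_\gamma g)^2\Big).
\]
\end{prop}

\begin{proof}
All clusters in this proof are nontrivial. For $U\subset\Lambda$, let $P_U$ be the gas of clusters contained in $U$, with the same activities $z_\gamma$. Let $\Xi_U$ be its partition function and $\|g\|_U=(P_Ug^2)^{1/2}$. By \eqref{eps} and \eqref{activity},
\begin{equation}\label{Xi}
1\le\Xi_U/\Xi_{U\setminus\{l\}}\le1+\sum_{\gamma\ni l}z_\gamma\le2 .
\end{equation}
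Define
\[
G_l=\sum_{\gamma\in\Gamma,\ \gamma\ni l}(D_\gamma g)^2,\qquad R_{jl}=2\sum_{\gamma\ni j,l}|A|^2z_\gamma,\qquad\bar R=\sum_{n\ge1}R^n .
\]
The matrix $R$ is symmetric, and its row sums are at most $1/2$ by \eqref{eps}. So the row and column sums of $\bar R$ are at most $1$.

\emph{Step 1: removing a site.} Fix $U$. For $l\in U$ put
\[
v_l=\max_{l\in U'\subset U}\Xi_{U'}\big(\|g\|_{U'}-\|g\|_{U'\setminus\{l\}}\big)^2,
\]
and put $v_l=0$ for $l\notin U$. Let $j\in U'\subset U$. Let $\xi_j$ be the member of $\Gamma$ that contains $j$, with $\xi_j=\varnothing$ if there is none. Under $P_{U'}$, for $j\in A\subset U'$, the event $\xi_j=\gamma$ has probability $r_\gamma=z_\gamma\Xi_{U'\setminus A}/\Xi_{U'}$. Given this event, the other clusters have law $P_{U'\setminus A}$. Given $\xi_j=\varnothing$, their law is $P_{U'\setminus\{j\}}$. Thus
\begin{equation}\label{Y}
P_{U'}(g^2\mid\xi_j)^{1/2}=\|g\|_{U'\setminus\{j\}}+Y_{\xi_j},
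\end{equation}
where $Y_\varnothing=0$ and $Y_\gamma=\|g(\cdot\cup\{\gamma\})\|_{U'\setminus A}-\|g\|_{U'\setminus\{j\}}$.

Pass from $U'\setminus\{j\}$ to $U'\setminus A$ one site at a time. Since $\Xi$ is increasing,
\[
|Y_\gamma|\le\|g(\cdot\cup\{\gamma\})-g\|_{U'\setminus A}+\sum_{l\in A}\big(v_l/\Xi_{U'\setminus A}\big)^{1/2}.
\]
Every family in $U'$ is also a family in $U$, so squaring gives
\begin{equation}\label{Ybound}
\Xi_{U'}\,r_\gamma Y_\gamma^2\le2\,\Xi_U\,P_U\big(\1_{\{\gamma\in\Gamma\}}(D_\gamma g)^2\big)+2z_\gamma|A|\sum_{l\in A}v_l .
\end{equation}
By \eqref{Y} and the triangle inequality, $(\|g\|_{U'}-\|g\|_{U'\setminus\{j\}})^2\le\sum_\gamma r_\gamma Y_\gamma^2$. Summing \eqref{Ybound} over $\gamma$ and maximizing over $U'$, we find $v_j\le2\Xi_UP_UG_j+(Rv)_j$. Iteration yields
\begin{equation}\label{Rv}
(Rv)_j\le2\,\Xi_U\sum_l\bar R_{jl}\,P_UG_l .
\end{equation}

\emph{Step 2: the entropy at one site.} Take $U'=U$. By \eqref{activity} and \eqref{Xi}, $\log(1/r_\gamma)\le(L+1)|A|$. Apply \eqref{rothaus} to \eqref{Y}, and use $r_\gamma Y_\gamma^2\le P_UY_{\xi_j}^2$ inside the logarithm. This gives
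\[
\ent_{P_U}\big(P_U(g^2\mid\xi_j)\big)\le\sum_\gamma r_\gamma Y_\gamma^2\Big(2+\log\frac1{r_\gamma}\Big)\le(L+3)\sum_\gamma|A|\,r_\gamma Y_\gamma^2 .
\]
By \eqref{Ybound} and \eqref{Rv}, the right side is at most
\begin{equation}\label{onestep}
2(L+3)\,P_U\Big(\sum_{\gamma\in\Gamma,\ \gamma\ni j}|A|(D_\gamma g)^2+\sum_l\bar R_{jl}G_l\Big).
\end{equation}

\emph{Step 3: summing over the sites.} Number the sites $1,\dots,|\Lambda|$, and let $\Gamma_j=\{\gamma\in\Gamma:\min A\le j\}$. Then
\[
\ent_P(g^2)=\sum_jP\Big[\ent_{P(\cdot|\Gamma_{j-1})}\big(P(g^2\mid\Gamma_j)\big)\Big].
\]
Given $\Gamma_{j-1}$, the remaining clusters have law $P_U$, where $U$ consists of the sites $l\ge j$ not covered by $\Gamma_{j-1}$. If $j\notin U$, the conditional entropy is zero. Otherwise apply \eqref{onestep} to $g(\Gamma_{j-1}\cup\cdot)$, noting that a cluster in $U$ containing $j$ has $\min A=j$. We obtain
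\[
\ent_P(g^2)\le2(L+3)\sum_jP\Big(\sum_{\gamma\in\Gamma,\ \min A=j}|A|(D_\gamma g)^2+\sum_l\bar R_{jl}G_l\Big).
\]
Since $\sum_j\bar R_{jl}\le1$ and $\sum_lG_l=\sum_{\gamma\in\Gamma}|A|(D_\gamma g)^2$, the proof is complete.
\end{proof}

\section{The log-Sobolev inequality for the Gibbs measure}\label{sec:gibbs}

\begin{proof}[Proof of Theorem \ref{main}]
It is clear that \eqref{LS} implies (D). Assume (D), and take $M$ and $J_1$ as above.

\emph{Finite volume.} Replacing $f$ by $|f|$, we may suppose $f\ge0$. Put $g(\Gamma)=\EE(f^2\mid\Gamma)^{1/2}$. Then
\[
\ent_{\nu_\Lambda}(f^2)=\EE\big[\ent_{\PP(\cdot|\sigma)}(f^2)\big]+\ent_P(g^2).
\]
By \eqref{product}, deleting $\gamma$ from $\Gamma$ changes the conditional law of $x_A$ to $\bar\mu_A$ and leaves the other factors as they are. So $g(\Gamma\setminus\{\gamma\})=\EE((Q_Af)^2\mid\Gamma)^{1/2}$, and the triangle inequality gives $(D_\gamma g)^2\le\EE(u_A^2\mid\Gamma)$. Proposition \ref{gas} therefore yields $\ent_P(g^2)\le4(L+3)T$. With Propositions \ref{inside} and \ref{hardy} we obtain \eqref{LS}, with
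\[
\mathfrak C=3c_0+3c_1(K+5L+2D_1+14).
\]

\emph{Existence.} Let $B\subset\Lambda$, and let $u\ge0$ be a function of $x_B$. Decompose according to the clusters that meet $B$. By \eqref{trivial} and \eqref{outside}, $|\pi_A|\le2^{|A|}$ for every $A\subset\Lambda$. Hence
\begin{equation}\label{dominate}
\nu_\Lambda u\le\sum(\hat\lambda_{\gamma_1}\otimes\dots\otimes\hat\lambda_{\gamma_l})(u),
\end{equation}
where the sum is over all families of disjoint clusters in $\mathbb L$ that cover $B$ and each meet $B$. Index each cluster of a family by its first site in $B$. By \eqref{eps}, \eqref{activity} and Lemma \ref{stab}, the right side of \eqref{dominate} for $u=e^{\Theta_B}$ is at most
\[
\prod_{j\in B}\Big(1+\sum_{\gamma\ni j}\hat\lambda_\gamma(e^{\Theta_A})\Big)\le(2+2e^{M_0})^{|B|}\le e^{M|B|}.
\]

So the marginals of the $\nu_\Lambda$ on $\Spin^B$ have densities at most $1$ with respect to one finite measure. By weak compactness, a diagonal argument and Kolmogorov's theorem, there are $\Lambda_n\uparrow\mathbb L$ and a probability measure $\nu$ such that $\nu_{\Lambda_n}u\to\nu u$ for every bounded measurable $u$ depending on finitely many spins. The limit inherits \eqref{dominate}, so it is $M$-regular. For such $u$, the function $\E^{\Lambda,\bullet}u$ is of the same kind, and $\nu_{\Lambda_n}\E^{\Lambda,\bullet}u=\nu_{\Lambda_n}u$ for large $n$. Thus $\nu$ is a Gibbs measure. Both sides of \eqref{LS} converge, which gives the log-Sobolev inequality for $\nu$.

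\emph{Uniqueness.} We use the correlation equations of \cite{GK}. Let $\nu$ be any $M$-regular Gibbs measure. Given $x$, open each $b\in\mathcal B$ independently with probability $q_b(x)$. By \eqref{prodq}, all bonds of a given nontrivial cluster $\gamma$ are open with probability at most $\zeta_\gamma$. By \eqref{eps} and the Borel--Cantelli lemma, every open component is almost surely finite.

Define $\lambda_\gamma$ and $z_\gamma$ with $E=\mathcal B$. The bounds \eqref{trivial} and \eqref{activity} remain valid. For finite $B$, let $\rho(B)$ be the probability that no open bond meets $B$. Let $\gamma_1,\dots,\gamma_l$ be clusters whose site sets partition $B$. The equation $\nu\E^{B,\bullet}=\nu$ shows that the law of $x_B$, restricted to the event that these clusters are open components, is
\[
\nu\Big(\frac1{Z^{B,\omega}}\prod_{b\cap B\ne\varnothing}\ \prod_{i\in b\setminus B}a(\omega_i)\Big)\ \lambda_{\gamma_1}\otimes\dots\otimes\lambda_{\gamma_l},
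\]
where $Z^{B,\omega}$ is the normalization of $\E^{B,\omega}$. The prefactor depends only on $B$. Taking all the clusters trivial identifies it as $\rho(B)/\prod_{i\in B}|\lambda_i|$. Since components are finite, $\rho$ determines $\nu$.

For $j\in B$, decomposing according to the component of $j$ gives
\[
\rho(B\setminus\{j\})=\rho(B)+\sum_{\gamma:\ F\ne\varnothing,\ A\cap B=\{j\}}z_\gamma\,\rho(B\cup A),\qquad\rho(\varnothing)=1 .
\]
Let $\rho'$ come from a second $M$-regular Gibbs measure, and put $\varrho=\sup_B2^{-|B|}|\rho(B)-\rho'(B)|$. The equation and \eqref{eps} give $\varrho\le(\frac12+\frac1{16})\varrho$. So $\rho=\rho'$.

Finally, suppose that each $V_b$ is a nondecreasing function of the $\dd(x_i)$. The density of $\E^{\{i\},\omega}$ with respect to $\mu$ is then a nonincreasing function of $\dd(x_i)$. Chebyshev's association inequality gives
\begin{equation}\label{cheb}
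\E^{\{i\},\omega}e^{\dd(x_i)}\le\mu e^{\dd}.
\end{equation}
Since $\mu e^{\dd}\le e^M$, applying this at each site of $A$ shows that every Gibbs measure is $M$-regular.
\end{proof}

\section{The defective inequality for confining interactions}\label{sec:defect}

In this section we prove Theorem \ref{radial}. The first step is a U-bound in the sense of Hebisch and Zegarlinski \cite{HZ}. It uses the radial integration by parts of \cite[Lemma 3.1]{KP}, here summed over the whole volume.

Choose $J_0>0$ with $J_0k\kappa\le\min(1/2,\,k_0/4,\,k_0^2/2)$, and let $J\le J_0$. All constants below are uniform in these couplings. Write $n=|\Lambda|$, $\dd_i=\dd(x_i)$ and $H=\Phi_\Lambda+W_\Lambda$. Since $\sum_{b\subset\Lambda}(1+\Phi_b)\le\kappa(n+\Phi_\Lambda)$, conditions \eqref{A2} and \eqref{A3} give
\begin{equation}\label{H}
H\ge\tfrac12(\Phi_\Lambda-n),\qquad\sum_{i\in\Lambda}\RR_iH\ge\tfrac{k_0}2H-Cn .
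\end{equation}
In particular $\mathcal Z:=\int e^{-H}dx_\Lambda\le e^{Cn}$, and $\nu_\Lambda=e^{-H}dx_\Lambda/\mathcal Z$ is well defined.

\begin{lem}\label{ubound}
For compactly supported Lipschitz $f$ with $\nu_\Lambda f^2=1$,
\[
\nu_\Lambda(Hf^2)\le C\nu_\Lambda\|\nabla f\|^2+Cn,\qquad\nu_\Lambda\big(\Theta^{(s)}_\Lambda f^2\big)\le C\nu_\Lambda\|\nabla f\|^2+Cn .
\]
\end{lem}

\begin{proof}
By \eqref{A1} and mollification, $-\int\RR_i\psi\,dx_i\le\theta\int\psi\,dx_i$ for compactly supported Lipschitz $\psi\ge0$. Take $\psi=(\dd_i+t)^\alpha f^2e^{-H}$, with $\alpha\ge0$, and let $t\downarrow0$. This gives
\begin{equation}\label{ibp}
\nu_\Lambda(\dd_i^\alpha f^2\RR_iH)\le2\nu_\Lambda\big(\dd_i^{\alpha+1}|f|\,\|\nabla_if\|\big)+(\theta+\alpha)\,\nu_\Lambda(\dd_i^\alpha f^2).
\end{equation}
Sum over $i$ with $\alpha=0$. By \eqref{H}, for every $\tau>0$,
\[
\tfrac{k_0}2\nu_\Lambda(Hf^2)\le\tau\,\nu_\Lambda\big(\Theta_\Lambda^{(2)}f^2\big)+\tau^{-1}\nu_\Lambda\|\nabla f\|^2+Cn .
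\]
Moreover $\Theta^{(2)}_\Lambda\le n+\Theta^{(p)}_\Lambda\le n+(2H+n)/k_0$. Taking $\tau$ small proves the first bound, and also the second when $s=p$.

For $s>p$ take $\alpha=s-p$. By \eqref{A2} and \eqref{A5},
\[
\sum_i\dd_i^\alpha\RR_iH\ge\tfrac{k_0^2}2\Theta_\Lambda^{(s)}-k\Theta_\Lambda^{(\alpha)}-Cn .
\]
The restriction $s\le2p-2$ means $2\alpha+2\le s$. Therefore
\[
2\dd_i^{\alpha+1}|f|\,\|\nabla_if\|\le\tau(1+\dd_i^s)f^2+\tau^{-1}\|\nabla_if\|^2 .
\]
Also $\dd_i^\alpha\le\tau\dd_i^s+C_\tau$. Sum \eqref{ibp} over $i$ and take $\tau$ small.
\end{proof}

The second step compares $\nu_\Lambda$ with Haar measure, as in Rosen's argument \cite{R}. We make the comparison on a length scale that depends on the site and on the configuration. This is why only the logarithm of $\|\nabla H\|$ enters.

The heat kernel of $\Delta$ is bounded by $C\tau^{-Q/2}$ at times $\tau\le1$, for some $Q$ \cite[Chapter IV]{VSC}. By \cite[Theorem 2.2.3]{Da}, this gives the case $|\Lambda|=1$ of
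\begin{equation}\label{flat}
\int u^2\log\frac{u^2}{\int u^2}\le\sum_{i\in\Lambda}\Big(\tau_i\int\|\nabla_iu\|^2+C\Big(1+\log\frac1{\tau_i}\Big)\int u^2\Big),\qquad0<\tau_i\le1 .
\end{equation}
Here $u$ is Lipschitz with compact support, and the integrals are against Haar measure. The general case follows by induction with the same $C$. One applies the one-site inequality in $x_i$, and then the induction hypothesis to $\tilde u=(\int u^2dx_i)^{1/2}$, which satisfies $\|\nabla_j\tilde u\|^2\le\int\|\nabla_ju\|^2dx_i$.

\begin{proof}[Proof of Theorem \ref{radial}]
By a cutoff argument, it suffices to prove \eqref{D} for compactly supported $f$ with $\nu_\Lambda f^2=1$. Put $u=fe^{-H/2}\mathcal Z^{-1/2}$. Then
\begin{equation}\label{ground}
\ent_{\nu_\Lambda}(f^2)=\int u^2\log u^2+\nu_\Lambda(Hf^2)+\log\mathcal Z,
\end{equation}
and only the first term remains to be bounded.

For integers $l\ge0$ let $\chi_l(t)=\cos(\frac\pi2(t-l))\1_{\{|t-l|\le1\}}$. On $[0,\infty)$ we have $\sum_l\chi_l^2=1$ and $\sum_l(\chi_l')^2\le\pi^2/4$, and at most two of the $\chi_l$ are nonzero at any point. For $\mathbf l=(l_i)_{i\in\Lambda}$ put $\chi_{\mathbf l}=\prod_i\chi_{l_i}(\dd_i)$ and $u_{\mathbf l}=\chi_{\mathbf l}u$. At each point, the numbers $\chi_{\mathbf l}^2$ form a probability vector with at most $2^n$ nonzero entries. Since also $\int u_{\mathbf l}^2\le1$,
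\[
\int u^2\log u^2\le n\log2+\sum_{\mathbf l}\int u_{\mathbf l}^2\log\frac{u_{\mathbf l}^2}{\int u_{\mathbf l}^2}.
\]
Apply \eqref{flat} to $u_{\mathbf l}$ with
\[
\tau_i(\mathbf l)=\Big(1+\operatorname*{ess\,sup}_{\{\chi_{\mathbf l}\ne0\}}\|\nabla_iH\|\Big)^{-2}.
\]
The product rule and this choice give
\[
\sum_{\mathbf l}\sum_i\tau_i(\mathbf l)\int\|\nabla_iu_{\mathbf l}\|^2\le3\nu_\Lambda\|\nabla f\|^2+\tfrac34(\pi^2+1)n .
\]
On $\{\chi_{\mathbf l}\ne0\}$ each $\dd_j$ varies by at most $2$. Hence \eqref{A4} and the bound on the degree give
\[
\sum_i\log\frac1{\tau_i(\mathbf l)}\le C\big(n+\Theta_\Lambda^{(s)}\big)
\]
at every point of this set. Altogether,
\[
\int u^2\log u^2\le3\nu_\Lambda\|\nabla f\|^2+C\nu_\Lambda\big(\Theta_\Lambda^{(s)}f^2\big)+Cn .
\]
Now (D) follows from \eqref{ground} and Lemma \ref{ubound}.

It remains to treat $\mu$, which is the case of one site and zero couplings. The second bound of Lemma \ref{ubound} extends to test functions $h$ by Fatou's lemma. For a large Carnot--Carath\'eodory ball $\mathsf B$ it gives
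\[
\mu h^2\le C\mu\|\nabla h\|^2+2\mu(h^2\1_{\mathsf B}).
\]
Take $h=f-f_{\mathsf B}$, where $f_{\mathsf B}$ is the Haar average over $\mathsf B$. The local Poincar\'e inequality \cite{Je,VSC} states that $\int_{\mathsf B}h^2dx\le C\int_{\mathsf B'}\|\nabla f\|^2dx$ for a larger ball $\mathsf B'$. As $\phi$ is bounded on $\mathsf B'$, the measure $\mu$ has a spectral gap. Applying \eqref{rothaus} and \eqref{D} to $f-\mu f$ gives the log-Sobolev inequality for $\mu$.
\end{proof}

\section{Examples and optimality}\label{sec:ex}

\begin{proof}[Proof of Theorem \ref{heis}]
We check \eqref{A1}--\eqref{A5} with $s=2p-2$. Let $\psi\ge0$ be Lipschitz and compactly supported. If it vanishes near the identity, testing Proposition \ref{eik} against $\dd\psi$ gives $-\int\RR\psi\le(\theta_0+1)\int\psi$. In general, multiply $\psi$ by $\min(1,(\dd/t-1)_+)$ and let $t\downarrow0$. The error vanishes, because $\RR$ of this cutoff is at most $2$ and is supported in $\{\dd\le2t\}$. This proves \eqref{A1}. Next,
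\[
\RR\phi=(p-\beta\sin\dd)\dd^p+\beta(p-1)\dd^{p-1}\cos\dd .
\]
As $|\beta|<p$, condition \eqref{A2} holds after a constant is added to $\phi$.

Put $t=\dd(x)+\dd(y)$. We have $V\ge0$, $\RR_xV\ge0$ and $\RR_yV\ge0$. For both choices of $v$,
\[
\RR_xV+\RR_yV=tv'(t)\ge v(t)-e .
\]
This gives \eqref{A3} and \eqref{A5}. Finally $\log(1+v'(t))\le C(1+t^{2p-2})$, and $\nabla\phi$ grows polynomially, so \eqref{A4} holds. Theorem \ref{radial} applies. The Gibbs measure is unique by the last part of Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) We apply Theorem \ref{radial} with $\dd(x)=|x|$ and $s=p$. After adding a constant to $\phi$, condition \eqref{A2} holds with some $k_0\le1$. By Euler's identity, a nonnegative homogeneous polynomial $V$ of degree $r\ge1$ satisfies $\sum_i\RR_iV=rV\ge k_0V$. A polynomial of degree at most $p$ and its radial derivative are bounded in absolute value by $C(1+\Phi_b)$. So \eqref{A3} holds, and \eqref{A4} is clear.

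For (b) and (c) we use the perturbation argument of Aida and Shigekawa \cite{AS}. Let $\nu_0$ satisfy the log-Sobolev inequality with constant $c$, and let $\nu_\Lambda$ be proportional to $e^{-U}\nu_0$. For compactly supported $f$ with $\nu_\Lambda f^2=1$, put $h=fe^{-U/2}(\nu_0e^{-U})^{-1/2}$. By \eqref{entineq},
\begin{align*}
\ent_{\nu_0}(h^2)&\le2c\,\nu_\Lambda\|\nabla f\|^2+\tfrac c2\nu_0(h^2\|\nabla U\|^2)\\
&\le2c\,\nu_\Lambda\|\nabla f\|^2+\tfrac12\ent_{\nu_0}(h^2)+\tfrac12\log\nu_0e^{c\|\nabla U\|^2}.
\end{align*}
Also $\ent_{\nu_\Lambda}(f^2)=\ent_{\nu_0}(h^2)+\nu_0(Uh^2)+\log\nu_0e^{-U}$. Using \eqref{entineq} again, we find
\begin{equation}\label{AS}
\ent_{\nu_\Lambda}(f^2)\le8c\,\nu_\Lambda\|\nabla f\|^2+2\log\nu_0e^{c\|\nabla U\|^2}+\log\nu_0e^{U}+\log\nu_0e^{-U}.
\end{equation}
It suffices to bound the sum of the last three terms by $C|\Lambda|$.

(b) Take $\nu_0$ proportional to $\exp(-\sum_i\phi_0(x_i)-W_\Lambda)dx_\Lambda$, and $U=\sum_i\phi_1(x_i)$. If $J\kappa k\le k_0/2$, the Hamiltonian of $\nu_0$ has Hessian at least $k_0/2$. The Bakry--\'Emery criterion \cite{BE} then gives $c=4/k_0$. Since $\|\nabla U\|^2\le C|\Lambda|$, Herbst's bound completes the estimate. The inequality for $\mu$ holds because Lipschitz perturbations of the potential preserve the log-Sobolev inequality \cite{AS}.

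(c) Take $\nu_0=\mu^\Lambda$ and $U=W_\Lambda$, so that $\|\nabla U\|^2\le\kappa J^2\sum_b\|\nabla V_b\|^2$. The bonds can be divided into $\kappa^2$ classes, each consisting of disjoint bonds. By H\"older's inequality and independence,
\[
\log\mu^\Lambda e^{\sum_bu_b}\le\kappa^{-2}\sum_b\log\mu^be^{\kappa^2u_b}
\]
for functions $u_b$ of $x_b$. For small $J$ this bounds each of the three terms by $C|\Lambda|$, and shows that $Z_\Lambda<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose a smooth nondecreasing function $g$ on $[0,\infty)$ with $g=(2l)^s$ on $[2l,2l+1]$ for $l=0,1,2,\dots$, and with $g'(t)\le C(1+t)^s$. Put
\[
G(x)=x^2e^{g(|x|)},\qquad V(x,y)=G(x)G(y).
\]
Then $x\partial_xV\ge2V\ge0$, the same holds in $y$, and $\log(1+\|\nabla V\|)\le C(1+|x|^s+|y|^s)$. So \eqref{A1}--\eqref{A5} hold.

Fix $J>0$; constants may now depend on it. The bound \eqref{cheb} holds at any coupling, so the measures $\nu_\Lambda$ have tight marginals. Since $V$ is continuous and nonnegative, the specification preserves bounded continuous functions of finitely many spins. Weak limit points are therefore Gibbs measures. Let $\nu$ be any Gibbs measure.

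For $t\ge0$ let $\ell(t)=\mu(e^{-tG})$ and $\mu_t=e^{-tG}\mu/\ell(t)$. We have $G(x)\ge x^2$, with equality on $[-1,1]$. Hence
\begin{equation}\label{ell}
C^{-1}\le(1+t)^{1/2}\ell(t)\le C,\qquad\mu_t\big(|x|\le(1+t)^{-1/2}\big)\ge C^{-1}.
\end{equation}

Condition on all spins except those at $0$ and its neighbours. No two of these neighbours are adjacent, so they can be integrated separately. The conditional law of $x_0$ is $\psi\mu/\mu(\psi)$, where
\[
\psi(x)=\prod_{j\sim0}\frac{\ell(\beta_j+JG(x))}{\ell(\beta_j)},\qquad\beta_j=J\sum_{i\sim j,\ i\ne0}G(x_i).
\]
We have $\psi\le1$, and \eqref{ell} gives $\psi\ge C^{-1}$ on $[-1,1]$, uniformly in the $\beta_j$. So $x_0$, and likewise every other spin, has a bounded Lebesgue density under $\nu$.

Let $y=2l\ge2$ and $I=[y,y+y^{1-p}]$. On $I$ the function $g$ is constant, $G$ varies by a factor at most $4$, and $|x|^p$ varies by a bounded amount. By \eqref{ell}, the conditional density of $x_0$ varies on $I$ by a factor bounded uniformly in $y$ and the $\beta_j$. The same is then true of its density under $\nu$. So $f(x)=\operatorname{dist}(x_0,\R\setminus I)$ satisfies
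\begin{equation}\label{cheap}
\nu\|\nabla f\|^2\le Cy^{2p-2}\,\nu f^2 .
\end{equation}

Now fix $j\sim0$. Given all other spins, $x_j$ has law $\mu_t$ with $t\ge JG(x_0)$. By \eqref{ell} and the bound on the density of $x_j$,
\[
\nu(x_0\in I)\le C\,\nu\big(|x_j|\le(1+JG(y))^{-1/2}\big)\le Ce^{-y^s/2}.
\]
Since $f$ vanishes unless $x_0\in I$, Jensen's inequality gives
\[
\ent_\nu(f^2)\ge\nu f^2\,\log\frac1{\nu(x_0\in I)}\ge\big(\tfrac12y^s-C\big)\,\nu f^2 .
\]
As $s>2p-2$, comparison with \eqref{cheap} for $y\to\infty$ rules out a log-Sobolev inequality.
\end{proof}

\end{document}
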